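# Learning Recurrent Value Functions at the Optimal Polynomial-Time Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent Value Functions (RVFs) handle partial observability by smoothing value estimates along a trajectory, with an emphasis function deciding which observations to ignore. The guarantee that accompanied them fixes the emphasis and assumes a Markov state. In this paper, we determine how well the emphasis and the values can be learned together. First, we give an online algorithm that uses neither backpropagation through time nor any Markov or mixing assumption. If the true value is an RVF on $d$ observations with memory length $\tau\le\infty$, its cumulative squared error over $T$ steps is $\tilde O(\min\{\tau d,\sqrt{dT}\})$. The bound extends to every environment by adding the approximation error to $d$. We then show that, under subexponential hardness of learning parity with noise, no polynomial-time learner improves these rates by a polynomial factor, although unlimited computation achieves $\tilde O(d)$. Finally, under the same assumption, smoothing one hidden scalar in place of the value forces nearly linear error.

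## 1 Introduction

Model-free Reinforcement Learning relies on value estimates, which in practice must be formed from noisy or aliased observations. The value then depends on the whole history. The usual remedy is to infer a hidden state, either as a belief [2] or inside a recurrent network. Learning such a state is cryptographically hard in general [3], and finite-time guarantees for recurrent and windowed critics degrade as the memory gets longer [4, 5].

Thodoroff et al. [1] proposed a lighter alternative. A Recurrent Value Function (RVF) remembers only its previous value estimate, and a learned emphasis decides how much of it each observation overwrites. They argued, with experimental support, that learning to ignore an observation can be much easier than inferring a hidden state. Their convergence theorem fixes the emphasis in advance, assumes a Markov state and restricts the range of the rewards. It leaves open whether the emphasis can be learned, what long memory costs, and whether smoothing a value really is easier than smoothing a hidden state.

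There are two obstacles. An RVF multiplies many gates together, so its loss is nonconvex. Also, when the emphasis is zero, an error in the memory never decays. We overcome both by using the fact that this memory is itself a value. Each step of the recurrence can be trained directly on returns, and a temporal-difference (TD) error can repair the memory.

Our contributions are as follows. Suppose there are $d$ observations, and some RVF with emphasis at least $1/\tau$ has cumulative approximation error $\Delta$. For a fixed discount, we show that the best cumulative error achievable in polynomial time is

$$\min\Big\{\tau(d+\Delta),\ \sqrt{(d+\Delta)T}\Big\},$$

up to a factor $T^{\varepsilon}$, when $d$, $\tau$ and $\Delta$ grow polynomially with $T$. The upper bound is unconditional and loses only logarithms. It extends to any class of nonexpansive recurrences for which one-step regression is possible. The lower bound assumes hardness of noisy parity. The same construction shows that no polynomial convergence rate survives when the recurrence is hidden behind an output gate, which proves a precise form of the thesis of [1].

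## 2 Technical Background

We evaluate a fixed, possibly history-dependent policy. At step $t\ge1$ the learner sees $o_t\in\mathcal O$, outputs an estimate $\hat v_t$ and receives a reward $r_t\in\mathbb B$. Here $\mathbb B=[-1,1]$, or the unit ball of a Euclidean space when several rewards are predicted at once. The process $(o_t,r_t)_{t\ge1}$ is unaffected by the estimates and is otherwise arbitrary.

Let $\mathcal G_t=\sigma(o_1,r_1,\dots,r_{t-1},o_t)$. A sequence is *adapted* if its $t$-th term is $\mathcal G_t$-measurable. For a discount $\gamma\in[0,1)$, the normalized value of the history is

$$v_t=\mathbb E\Big[(1-\gamma)\sum_{j\ge0}\gamma^jr_{t+j}\,\Big|\,\mathcal G_t\Big]=\mathbb E\big[(1-\gamma)r_t+\gamma v_{t+1}\mid\mathcal G_t\big].\tag{1}$$

The learner knows the horizon $T\ge16$, and its error is

$$\mathcal E_T=\mathbb E\sum_{t=1}^T|\hat v_t-v_t|^2 .$$

A *cell* is a map $f:\mathbb B\times\mathcal O\to\mathbb B$. It defines a trajectory and an approximation error:

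$$h_0=0,\qquad h_t=f(h_{t-1},o_t),\qquad \Delta_f=\mathbb E\sum_{t=1}^T|h_t-v_t|^2 .$$

The RVF of [1], with emphasis $\beta:\mathcal O\to[0,1]$ and values $V:\mathcal O\to[-1,1]$, is the scalar cell

$$f(m,o)=\beta(o)V(o)+(1-\beta(o))\,m.\tag{2}$$

We call it *tabular* when $|\mathcal O|=d$ and $\beta,V$ are unrestricted.

With $\beta\equiv1$, Eq. 2 represents the value of any Markov reward process. For a partially observable example, let a uniformly initialized hidden sign flip with probability $q\le1/2$ at each step. With a fixed probability, independently at each step, a sensor shows the sign; otherwise it shows an unrelated distractor. The reward is the next reading, or zero for a distractor. The value is proportional to the posterior mean of the sign. It is therefore an RVF with $\beta=1$ on readings and $\beta=2q$, $V=0$ on distractors.

## 3 Corrected Recurrent Value Functions

The basic component is an online least-squares method, which we call the *oracle*. In each round it receives an input $x$, predicts $p\in\mathbb B$ and then receives a label $z$. We train it on truncated returns:

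$$H=\Big\lceil\frac{\log T}{1-\gamma}\Big\rceil,\qquad G_t=(1-\gamma)\sum_{j=0}^{H-1}\gamma^jr_{t+j}.$$

A *return regressor* consists of $H$ copies of the oracle. Copy $t \bmod H$ receives the input $x_t$ and makes the prediction $p_t$. Its label is

$$z_t=2G_t-p_t,\tag{3}$$

which is known before that copy is used again. Eq. 3 doubles the usual residual, and this is what will control the approximation error.

Algorithm 1 uses two return regressors. The first supplies a bootstrap target for a TD(0) update of the *memory*. The second maps the corrected memory and the new observation to the estimate. Both treat their inputs as data, so no gradient passes through time.

**Algorithm 1: Corrected Recurrent Temporal Difference**

1. Input: $\gamma$, a gain $\kappa\in[0,1/2]$, and return regressors $\mathsf{Reg}_1,\mathsf{Reg}_2$.
2. Initialize $\hat v_0=m_0=0$.
3. For $t=1,\dots,T$:
   - Observe $o_t$ and compute the provisional estimate $\tilde v_t=\mathsf{Reg}_1(\hat v_{t-1},o_t)$.
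   - If $t>1$, compute $\delta_{t-1}=(1-\gamma)r_{t-1}+\gamma\tilde v_t-\hat v_{t-1}$ and set $m_{t-1}=\hat v_{t-1}+\kappa\delta_{t-1}$.
   - Output $\hat v_t=\mathsf{Reg}_2(m_{t-1},o_t)$.
   - Observe $r_t$. If $t\ge H$, give each regressor its label for step $t-H+1$.

The corrected memory is a convex combination of points of $\mathbb B$, so it stays in $\mathbb B$.

### Finite-time convergence

We need two assumptions, and neither concerns the environment. The first says that a *single step* of the recurrence can be learned.

**Assumption 1.** *The oracle is deterministic and has regret $R$ for a class $\mathcal F$ of maps into $\mathbb B$. That is, for every sequence of at most $T$ rounds with labels $|z_i|\le3$, and every $f\in\mathcal F$,*

$$\sum_i|p_i-z_i|^2\le\sum_i|f(x_i)-z_i|^2+R.$$

Eq. 2 is affine in the pair $(\beta,\beta V)$. Tabular RVFs therefore have an oracle with $R=O(d\log T)$ and constant cost per round (Appendix A.1.3).

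The second assumption says that the cell we compare against does not amplify errors.

**Assumption 2.** *The cell $f$ has memory length $\tau\in[1,\infty]$, meaning that $|f(m,o)-f(m',o)|\le(1-1/\tau)|m-m'|$ for all $m,m',o$.*

Every RVF satisfies this with $\tau=1/\inf_o\beta(o)$. The case $\tau=\infty$ allows observations to be ignored completely. For vector rewards it also allows any observation-dependent transition matrix of norm at most one.

**Theorem 1.** *Let Assumption 1 hold, let $f\in\mathcal F$ satisfy Assumption 2, and put $D=1+HR+\Delta_f$. If $D\le T$ and $\frac14\sqrt{D/T}\le\kappa\le\frac12\sqrt{D/T}$, then Algorithm 1 satisfies*

$$\mathcal E_T\le50\min\Big\{\tau D,\ \frac{\sqrt{DT}}{1-\gamma}\Big\},\qquad \mathbb E\sum_{t=1}^T|\hat v_t-f(m_{t-1},o_t)|^2\le48D .$$

The full proof is in Appendix A.1. In outline, regression lets the learner do as well as $f$ would do from the learner's own imperfect memory. Since $f$ does not amplify errors, the total error $S$ satisfies $S\le S+O(D)$, which alone says nothing. The TD correction shrinks the right-hand $S$ by a factor $1-2\kappa(1-\gamma)$ and adds noise $O(\kappa^2T)$. Balancing these effects gives the square root.

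The gain can be selected automatically.

**Corollary 1.** *There is a learner that knows only $d,\gamma,T$ and uses $O(H)$ arithmetic operations per step, such that for every process and every tabular RVF $f$ with memory length $\tau$,*

$$\mathcal E_T=O\Big(\min\Big\{\tau D,\ \frac{\sqrt{DT}}{1-\gamma}\Big\}\Big),\qquad D=\frac{d\log^2T}{1-\gamma}+\Delta_f .$$

Thus, if some RVF has mean squared error $\epsilon$, the learner has mean squared error $\tilde O(\sqrt{\epsilon+d/T})$ for fixed $\gamma$, however long the memory. Taking $\beta\equiv1$ shows that it is also within a constant factor of the best memoryless value function, up to $\tilde O(d/T)$.

The second bound of Theorem 1 recovers the emphasis itself, provided the previous value varies when the observation is seen.

**Corollary 2.** *Fix $d$ and $\gamma$, and suppose $v_t=h_t$ for a tabular RVF. Run Algorithm 1 with $\kappa=\frac12\sqrt{(1+HR)/T}$. Let $1-\hat\beta(o)$ be the slope of the least-squares line of $\hat v_t$ against $m_{t-1}$ over the steps with $o_t=o$. Suppose that for some $c_0>0$, with probability tending to one,*

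$$\min_x\sum_{t\le T:\,o_t=o}(h_{t-1}-x)^2\ge c_0T .$$

*Then $|\hat\beta(o)-\beta(o)|=O_P(\log T/\sqrt T)$, with constants independent of $\tau$.*

### Optimality

A model with $2d$ parameters might be expected to allow error close to $d$. With unlimited computation it does, even if the recurrence is hidden. Call $g(o_t)h_t$ an *output-gated* RVF when $h$ is the trajectory of a tabular RVF and $g:\mathcal O\to\{0,1\}$. Ordinary RVFs have $g\equiv1$.

**Proposition 1.** *There is a computationally unbounded learner such that, for every process and every output-gated RVF,*

$$\mathcal E_T=O\Big(Hd\log T+\mathbb E\sum_{t=1}^T|g(o_t)h_t-v_t|^2\Big).$$

Efficient learners cannot match this, under a standard cryptographic assumption. For $s,x\in\{0,1\}^n$, write $\chi_s(x)=(-1)^{\langle s,x\rangle}$, with the inner product taken modulo 2. In learning parity with noise (LPN), the secret $s$ is uniform. Each sample is $(x,y)$, where $x$ is uniform and $y$ is $\chi_s(x)$ flipped independently with probability $\theta$.

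**Assumption 3.** *For some rational $\theta\in(0,1/2)$, no randomized algorithm running in time $2^{O(\sqrt n)}$ distinguishes LPN samples from uniformly labelled samples with constant advantage for all large $n$.*

This level of hardness is used in cryptography [10]. The fastest algorithm known to us takes time $2^{O(n/\log n)}$ [9].

**Theorem 2.** *Let Assumption 3 hold. Fix rationals $\gamma\in[0,1)$, $a,b,c\in(0,1)$ and $\varepsilon>0$, and set $d=\lceil T^a\rceil$, $\tau=\lceil T^b\rceil$, $\Delta=\lceil T^c\rceil$. Consider finite hidden Markov reward processes with $d$ observations, and tabular RVFs with $\beta\ge1/\tau$. No randomized learner running in time polynomial in $T$ has any one of the following guarantees for all large $T$:*

- *(a) $\mathcal E_T\le T^{-\varepsilon}\min\{\tau d,\sqrt{dT}\}$ whenever the value is exactly an RVF.*
- *(b) $\mathcal E_T\le T^{-\varepsilon}\min\{\tau\Delta,\sqrt{\Delta T}\}$ whenever some RVF has $\Delta_f\le\Delta$.*
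- *(c) $\mathcal E_T\le T^{1-\varepsilon}$ whenever the value is exactly an output-gated RVF.*

*This holds even if the learner is given $V$ and $g$, so that only the emphasis is unknown.*

The learner may use any architecture. Parts (a) and (b) together match Corollary 1 in all of $d$, $\tau$, $\Delta$ and $T$. The construction is in Section 5 and the proof is in Appendix A.4.

**Table 1:** Cumulative error under exact representation, for fixed $\gamma$ and up to factors $T^\varepsilon$. The lower bounds in the last column use Assumption 3.

| Quantity that is smoothed | Unlimited computation | Polynomial time |
|---|---|---|
| The value | at most $d$ | $\min\{\tau d,\sqrt{dT}\}$ |
| One hidden scalar, read through an output gate | at most $d$ | $T$ |

## 4 Related work

The model is due to [1], and Natural Value Approximators [11] use a closely related gate. TD networks [12] and General Value Function Networks [13] also use predictions as memory. Cayci and Eryilmaz [4] analyze TD learning for wide recurrent networks near initialization, from independent trajectories. Their class differs from ours, and their bounds grow polynomially with the memory length even for contractive recurrences. Huang et al. [5] use finite windows under filter stability, and memory traces [18] smooth observations with a fixed coefficient. We know of no earlier polynomial-time guarantee for learned gates that is free of both mixing assumptions and the memory length.

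The ingredients of Algorithm 1 have precedents. Regressing on a model's own past outputs is the output-error method of system identification [14], classically analyzed through positive realness [15]. Predictive State Inference Machines [16] train filters in this way. Their finite-sample bounds compare with the best regression on the learner's own memories, whereas Theorem 1 compares with the true value. Moving a state toward a target is the principle of observers and of generalized teacher forcing [17]; our target is bootstrapped. Interleaving copies to handle delay comes from [8], and negative quadratic terms like the one produced by Eq. 3 are familiar in online regression [24].

Marginally stable time-invariant linear systems admit efficient prediction with polylogarithmic regret in stochastic settings [19]. Spectral filtering treats autonomous nonexpansive systems that have a well-conditioned linear observer [20]. Theorem 2 shows that such rates fail once the transition depends on the input, already in one dimension. Eq. 2 is also one channel of a minGRU [21].

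Finally, noisy parity is a classical source of hardness for hidden Markov models [3]. It has been used to separate step-by-step from end-to-end supervision [22], and to show that efficient autoregressive learners amplify approximation error [23]. Parts (c) and (b) of Theorem 2 are in that tradition. In part (a), every step is supervised and the model is exact, so efficient learning succeeds and the reduction determines its rate.

## 5 Hard instances

### 5.1 Partially observable parity chain domain

As in the chain domain of [1], early observations determine a sign that must be carried along an aliased corridor. Here the sign is a parity computed by the gates.

Let $n$ be large. For a corridor length $L\le\tau$ and $\tau\ge k$, set

$$k=\lceil\sqrt n\rceil,\qquad M=2^{20k},\qquad K=2^{9k},\qquad\lambda=1-\frac1k,\qquad\eta=\frac1{M\lceil\sqrt L\rceil}.$$

Split $s$ and $x$ into $k$ blocks $s_i,x_i$ of at most $k$ bits each. Put $z_w=\frac12\lambda^{k+w}$ for $w=0,\dots,k$. Let $P(z)=\sum_{j=0}^k\alpha_jz^j$ be the polynomial with $P(z_w)=(-1)^w$. Appendix A.4.1 shows that

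$$\sum_j|\alpha_j|\le K.\tag{4}$$

The observations and their parameters are as follows.

| Observation | $1-\beta$ | $V$ |
|---|---|---|
| $\mathsf{reset}$ | $0$ | $0$ |
| $\mathsf{read}(i,u)$, for each possible value $u$ of block $i$ | $\lambda^{1+\langle s_i,u\rangle}$ | $0$ |
| $\mathsf{write}(j)$, for $0\le j\le k$ | $1/2$ | $2\eta\alpha_j$ |
| $\mathsf{hold}$ | $\rho=1-1/\tau$ | $0$ |

All emphases are at least $1/\tau$, all values lie in $[-1,1]$, and only the emphasis depends on $s$.

An episode draws a fresh uniform $x$. With $X$ denoting the string $\mathsf{read}(1,x_1),\dots,\mathsf{read}(k,x_k)$, it emits

$$\underbrace{\mathsf{reset},\ \mathsf{write}(k),\ X,\ \mathsf{write}(k-1),\ X,\ \dots,\ X,\ \mathsf{write}(0)}_{\text{prefix of length }\ell=k^2+k+2},\quad\underbrace{\mathsf{hold},\dots,\mathsf{hold}}_{L\text{ times}}.$$

Let $w$ be the number of blocks with $\langle s_i,x_i\rangle=1$. Reading $X$ and then $\mathsf{write}(j)$ maps $h$ to $z_wh+\eta\alpha_j$, which is one step of Horner's rule. The prefix therefore ends at $\eta P(z_w)=\eta\chi_s(x)$, and $|h_t|\le\eta K$ throughout. At the $j$-th hold,

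$$h_t=\eta\rho^j\chi_s(x),\qquad\rho^j\ge1/4.\tag{5}$$

The process uses $J$ copies of this domain, each with its own secret and its own $\mathsf{read}$ symbols. It runs $N$ episodes of each copy in turn, and then emits $\mathsf{reset}$ forever.

There are two versions. The *visible* version has $\bar v_t=h_t$, and the *masked* version has $\bar v_t=h_t\mathbf 1\{o_t=\mathsf{hold}\}$. In both, given all observations, the rewards are independent signs with means

$$\mu_t=\frac{\bar v_t-\gamma\bar v_{t+1}}{1-\gamma},\qquad|\mu_t|\le\frac{2\eta K}{1-\gamma}\le\frac12.\tag{6}$$

Conditionally on all observations and on past rewards, the expected return telescopes to $\bar v_t$. Since $\bar v_t$ is adapted, $v_t=\bar v_t$ exactly.

Every episode starts with $\bar v=0$, so its reward means depend only on its own $x$. The process is thus a finite hidden Markov reward process, whose state is the current $x$ and a clock that stops after the last episode.

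### 5.2 Qualitative interpretation of the rate

Ignore powers of $M$, which will be small powers of $T$. Rewards in the prefixes reveal nothing about a secret while $N\eta^2\ll1$. Rewards in a corridor do not reveal its sign while $L\eta^2\ll1$. What remains is a noisy parity problem, so an efficient learner pays $\eta^2$ per step. Taking $J\approx d$ and $N\approx L\approx\eta^{-2}$ uses $dL^2$ steps and costs $dL$. The constraints $L\le\tau$ and $dL^2\le T$ give the two terms of the rate.

## 6 Discussions and Future Work

**Temporal credit assignment:** Algorithm 1 learns dependencies of unbounded length while training one step at a time. Theorem 2(c) shows why it matters that the memory is a prediction: hiding the same memory on some steps removes every polynomial convergence rate.

**Scope of the results:** We analyze a new update rule, and make no claim about the semi-gradient rule of [1]. For neural emphasis functions, Theorem 1 is a reduction to one-step regression and does not supply the oracle. The lower bounds are conditional and treat $\gamma$ as fixed. The optimal dependence on $1/(1-\gamma)$ remains open.

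**Small environments:** The upper bound does not depend on the number of hidden states, and the hard instances use $T^{O(\log T)}$ of them. Faster efficient rates may be possible when that number is small.

**Conclusion:** The emphasis and the values of an RVF can be learned together, online and for any memory length. Under Assumption 3, the cost of long memory is computational, and Algorithm 1 attains its optimal exponent.

## A Appendix

### A.1 Convergence Proof

Sums over $t$ run from $1$ to $T$ unless stated otherwise.

#### A.1.1 Regression on returns

**Lemma 1.** *Let Assumption 1 hold, and let a return regressor predict $p_t$ from adapted inputs $x_t$. For every $f\in\mathcal F$ and every adapted sequence $h_t\in\mathbb B$,*

$$\mathbb E\sum_t\Big(|p_t-h_t|^2+\tfrac14|p_t-f(x_t)|^2\Big)\le\mathbb E\sum_t\Big(|f(x_t)-h_t|^2+4|v_t-h_t|^2\Big)+\frac{HR}2+4 .$$

*Proof.* Let $u_t=p_t-f(x_t)$. It is adapted and $|u_t|\le2$. For any vector $y$,

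$$|p_t-y|^2-|f(x_t)-y|^2=2\langle u_t,p_t-y\rangle-|u_t|^2.\tag{7}$$

The labels satisfy $|z_t|\le3$ and $p_t-z_t=2(p_t-G_t)$. Assumption 1 holds for every sequence, including labels that depend on the predictions. Summing it over the $H$ copies and using Eq. 7 with $y=z_t$ gives

$$\sum_t\big(4\langle u_t,p_t-G_t\rangle-|u_t|^2\big)\le HR .$$

We have $|\mathbb E[G_t\mid\mathcal G_t]-v_t|\le\gamma^H\le1/T$. Taking expectations and halving yields

$$\mathbb E\sum_t2\langle u_t,p_t-v_t\rangle\le\tfrac12\mathbb E\sum_t|u_t|^2+\frac{HR}2+4.\tag{8}$$

Also $2\langle u_t,v_t-h_t\rangle\le\frac14|u_t|^2+4|v_t-h_t|^2$. Add this, summed and in expectation, to Eq. 8, and apply Eq. 7 with $y=h_t$. ∎

#### A.1.2 Proof of Theorem 1

Let $h$ be the trajectory of $f$ and let $\rho=1-1/\tau$. Write $e_t=\hat v_t-h_t$, $\tilde e_t=\tilde v_t-h_t$ and $\zeta_t=v_t-h_t$. Define

$$S=\mathbb E\sum_t|e_t|^2,\qquad\tilde S=\mathbb E\sum_t|\tilde e_t|^2,\qquad S_m=\mathbb E\sum_{t<T}|m_t-h_t|^2,\qquad U=\mathbb E\sum_t|\hat v_t-f(m_{t-1},o_t)|^2 .$$

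*The two regressions.* The inputs $(\hat v_{t-1},o_t)$ and $(m_{t-1},o_t)$ are both $\mathcal G_t$-measurable. By Assumption 2, $|f(m,o_t)-h_t|\le\rho|m-h_{t-1}|$ for every $m\in\mathbb B$. Since $\hat v_0=m_0=h_0$, Lemma 1 gives

$$\tilde S\le S+4D,\qquad S+\tfrac14U\le\rho^2S_m+4D.\tag{9}$$

*The correction.* Let $\xi_t=(1-\gamma)r_t+\gamma v_{t+1}-v_t$. Then

$$\delta_t=\xi_t+\gamma\tilde e_{t+1}-e_t+(\zeta_t-\gamma\zeta_{t+1}).$$

By Eq. 1, $\mathbb E[\xi_t\mid\mathcal G_t]=0$, and so $\mathbb E\langle e_t,\xi_t\rangle=0$. We have $m_t-h_t=e_t+\kappa\delta_t$ and $|\delta_t|\le2$. For $t<T$ it follows that

$$\mathbb E|m_t-h_t|^2\le\mathbb E\Big[(1-2\kappa)|e_t|^2+2\kappa\gamma\langle e_t,\tilde e_{t+1}\rangle+2\kappa\langle e_t,\zeta_t-\gamma\zeta_{t+1}\rangle\Big]+4\kappa^2 .$$

For the first inner product, use $2\langle e_t,\tilde e_{t+1}\rangle\le|e_t|^2+|\tilde e_{t+1}|^2$. For the second, $|e_t|\le2$ gives

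$$2\kappa\langle e_t,\zeta_t-\gamma\zeta_{t+1}\rangle\le\kappa^2|e_t|^2+|\zeta_t-\gamma\zeta_{t+1}|^2\le4\kappa^2+2|\zeta_t|^2+2|\zeta_{t+1}|^2 .$$

Sum over $t<T$, and use $\kappa\le1/2$ and the first bound of Eq. 9:

$$\begin{aligned}S_m&\le(1-2\kappa+\kappa\gamma)S+\kappa\gamma\tilde S+4\Delta_f+8\kappa^2T\\&\le\big(1-2\kappa(1-\gamma)\big)S+6D+8\kappa^2T.\end{aligned}\tag{10}$$

*Combining the bounds.* Substitute Eq. 10 into the second bound of Eq. 9. The factors $\rho$ and $1-2\kappa(1-\gamma)$ lie in $[0,1]$, so $\rho^2(1-2\kappa(1-\gamma))$ is at most the smaller of them. Therefore

$$\max\Big\{\frac1\tau,\ 2\kappa(1-\gamma)\Big\}\,S+\tfrac14U\le10D+8\kappa^2T\le12D .$$

This gives $U\le48D$, $S\le12\tau D$ and $S\le24\sqrt{DT}/(1-\gamma)$. The theorem follows from $\mathcal E_T\le2S+2\Delta_f$ and $\Delta_f\le D\le\min\{\tau D,\sqrt{DT}\}$. ∎

#### A.1.3 Selecting the oracle and $\kappa$ (Corollary 1)

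For $|z|\le3$, the function $p\mapsto\exp(-|p-z|^2/32)$ is concave on $\mathbb B$. We use two published results for losses with this exp-concavity property.

- Online Newton Step has regret $O(\log T)$ on a compact convex parameter set when the dimension, the diameter and the gradients are bounded by constants [6].
- Exponential weights over $I$ experts has regret at most $32\log I$ [7, Section 3.3].

With $\omega=\beta V$, the cell at one observation is $m\mapsto(1-\beta)m+\omega$, where $(\beta,\omega)$ ranges over the triangle $|\omega|\le\beta\le1$. Run one instance of Online Newton Step per observation. Its predictions lie in $[-1,1]$, each round takes constant time, and $R=O(d\log T)$.

Next, suppose we have $I$ adapted sequences of estimates in $\mathbb B$. Take their current terms as the input, the $I$ coordinate maps as the class, and exponential weights as the oracle. Lemma 1 with $h=v$ shows that the resulting return regressor satisfies

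$$\mathcal E_T\le\min_{i\le I}\mathcal E_T^{(i)}+16H\log I+4,\tag{11}$$

where $\mathcal E_T^{(i)}$ is the error of sequence $i$.

Apply this to runs of Algorithm 1 with $\kappa=2^{-i}$ for $1\le i\le1+\lceil\log_2T\rceil$. For every $f$ with $1+HR+\Delta_f\le T$, one run meets the condition of Theorem 1. For any other $f$, the claim follows from $\mathcal E_T\le4T$. All runs share the returns $G_t$, so a step costs $O(H+\log T)=O(H)$ operations. ∎

### A.2 Recovering $\beta$ (Corollary 2)

In this proof, sums run over the steps with $o_t=o$. Let $\bar m$ be the mean of $m_{t-1}$ over these steps, $W=\sum(m_{t-1}-\bar m)^2$, and $u_t=\hat v_t-f(m_{t-1},o)$. When $W>0$,

$$\beta(o)-\hat\beta(o)=\frac1W\sum(m_{t-1}-\bar m)u_t .$$

By Cauchy–Schwarz, $|\hat\beta(o)-\beta(o)|^2\le\sum u_t^2/W$. Theorem 1 gives $\mathbb E\sum u_t^2=O(\log^2T)$. Moreover,

$$\min_x\sum(h_{t-1}-x)^2\le2W+2\sum(m_{t-1}-h_{t-1})^2 .$$

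By Eq. 10, the last sum has expectation at most $S+8D=O(\sqrt T\log T)$. Hence $W\ge c_0T/4$ with probability tending to one. Markov's inequality finishes the proof. ∎

### A.3 Unlimited computation (Proposition 1)

Round $\beta$ and $V$ to grids of mesh $T^{-2}$. This changes the cell by at most $3T^{-2}$ at every input. Since cells are nonexpansive, it changes $h_t$ by at most $3/T$ for $t\le T$. Including the $2^d$ choices of $g$, there are $T^{O(d)}$ rounded models. Apply Eq. 11 to their outputs. ∎

### A.4 Hardness Proof

#### A.4.1 Derivation of Eq. 4

For $k\ge2$ we have $\lambda^k\ge1/4$. Thus $z_w\in[1/32,1/2]$, and $z_w-z_{w+1}=z_w/k\ge1/(32k)$. Lagrange's formula is

$$P(z)=\sum_{w=0}^k(-1)^w\prod_{j\ne w}\frac{z-z_j}{z_w-z_j}.$$

In the $w$-th term, the absolute coefficients of the numerator sum to at most $(3/2)^k$. The denominator has absolute value at least $w!\,(k-w)!/(32k)^k$. Hence

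$$\sum_j|\alpha_j|\le(48k)^k\sum_{w=0}^k\frac1{w!\,(k-w)!}=\frac{(96k)^k}{k!}\le(96e)^k\le2^{9k}.$$

#### A.4.2 Selecting the parameters

Given a large LPN dimension $n$, define $k$ and $M$ as in Section 5 and set $T=M^Q$. Choose the integer constant $Q$, depending only on $a,b,c,\varepsilon$, so that

$$M^4\le T^\varepsilon,\qquad M\le\min\{d,\ \tau,\ \sqrt{T/d},\ \sqrt{T/\Delta}\}.$$

Then $T=2^{O(\sqrt n)}$. Asymptotic notation below refers to $n\to\infty$. The three parts of Theorem 2 use the following instances.

| Part | Version | $J$ | $L$ | $N$ |
|---|---|---|---|---|
| (a) | visible | $\lfloor d/M\rfloor$ | $\lfloor\min\{\tau,\sqrt{T/d}\}\rfloor$ | $L$ |
| (b) | masked | $1$ | $\lfloor\min\{\tau,\sqrt{T/\Delta}\}\rfloor$ | $\lfloor\Delta L/2\rfloor$ |
| (c) | masked | $1$ | $M$ | $T/(2M)$ |

In each case $\ell\le M\le L\le\tau$. The episodes occupy at most $2JNL\le T$ steps and use at most $Jk2^k+k+3\le d$ observations.

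For every choice of secrets, each instance belongs to the required class:

- In (a), the value is exactly an RVF.
- In (b), $v$ and $h$ differ only on prefixes, so $\Delta_f\le N\ell\eta^2K^2\le\Delta\ell K^2/M^2\le\Delta$.
- In (c), the value is output-gated, with $g$ the indicator of $\mathsf{hold}$.

Suppose a polynomial-time learner has the guarantee in one of the three parts. Without its factor $T^{-\varepsilon}$, the bound in that part is $O(MJN)$. So for every choice of secrets,

$$\mathcal E_T=O(JN/M^3).\tag{12}$$

We will use this learner to distinguish LPN samples from uniformly labelled ones.

#### A.4.3 Simulating a masked episode

For two random signs with means $\mu,\mu'\in[-\frac12,\frac12]$, the KL divergence is at most $(\mu-\mu')^2/(1-\mu'^2)\le\frac43(\mu-\mu')^2$. By Pinsker's inequality, two product laws of such signs satisfy

$$\mathrm{TV}\le\text{the Euclidean distance between their mean vectors}.\tag{13}$$

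The observations of an episode can be generated from $x$ alone. By Eqs. 5 and 6, the reward means in a masked episode are $\chi_s(x)\nu$. The vector $\nu\in\mathbb R^{\ell+L}$ is known and depends on neither $s$ nor $x$. It has at most $L+1$ nonzero entries, each of size at most $\eta/(1-\gamma)$, so $|\nu|=O(1/M)$.

Let $P_\pm$ be the product laws of signs with means $\pm\nu$. Define

$$P_0=\frac{P_++P_-}2,\qquad\psi(r)=\frac{P_+(r)-P_-(r)}{P_+(r)+P_-(r)}=\tanh\Big(\sum_jr_j\operatorname{artanh}\nu_j\Big).$$

Then $P_0$ is symmetric under $r\mapsto-r$, the function $\psi$ is odd, and $P_\pm=P_0(1\pm\psi)$. Let $\bar\psi$ be $\psi/(1-2\theta)$ clipped to $[-1,1]$.

Given a sample $(x,y)$, draw $r\sim P_0$. Use the reward vector $r$ with probability $(1+y\bar\psi(r))/2$, and $-r$ otherwise. The result has law $P_0(1+y\bar\psi)$.

For an LPN sample, $\mathbb E[y\mid s,x]=(1-2\theta)\chi_s(x)$. The law of the simulated rewards given $(s,x)$ therefore agrees with $P_{\chi_s(x)}$ wherever $|\psi|\le1-2\theta$. Elsewhere the two laws differ pointwise by at most $P_0$.

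Under either of $P_\pm$, the sum inside the hyperbolic tangent has independent terms of size at most $2|\nu_j|$, and its mean has size at most $2|\nu|^2$. By Hoeffding's inequality, the total variation error of one simulated episode is at most

$$P_0\big(|\psi|>1-2\theta\big)\le e^{-\Omega(M^2)}=o(1/T).\tag{14}$$

#### A.4.4 Proof of Theorem 2

The distinguisher picks one of the $JNL$ hold steps uniformly. Call it $t$, and suppose it is the $j$-th hold of its episode. The distinguisher runs the learner up to step $t$ on the following data.

1. For each copy that does not contain $t$, it draws its own uniform secret and generates that copy as in Section 5.
2. For each earlier episode of the copy containing $t$, it takes a fresh sample and applies the simulation of A.4.3.
3. For the episode containing $t$, it takes a fresh sample $(x,y)$. It generates the observations from $x$ and draws the rewards from $P_0$, without using $y$.

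Let $\hat\chi$ be $\hat v_t/(\eta\rho^j)$ clipped to $[-1,1]$. The distinguisher accepts with probability $(1+\hat\chi y)/2$.

The probabilities involved are rationals with $\mathrm{poly}(T)$ bits, and can be sampled with exponentially small error, which we suppress. The running time is $\mathrm{poly}(T)=2^{O(\sqrt n)}$.

*Uniform labels.* Here $y$ is a fair sign independent of $\hat\chi$, so the acceptance probability is $1/2$.

*LPN labels.* The noise in $y$ is independent of $(\hat\chi,s,x)$, so the acceptance probability is

$$\tfrac12+\tfrac12(1-2\theta)\,\mathbb E[\hat\chi\,\chi_s(x)].$$

Compare the simulation with the true process under independent uniform secrets. The secrets, the step $t$ and the observations have the same joint law in both. Given these, the rewards are independent across episodes, and their laws differ for three reasons.

- The simulated earlier episodes contribute total variation $o(1)$ in all, by Eq. 14.
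- The last episode uses $P_0$ in place of $P_{\chi_s(x)}$. This contributes at most $|\nu|=o(1)$, by Eq. 13.
- In part (a), the chosen copy is simulated as masked, although it is visible. The reward means differ only on its $N\ell$ prefix steps, each by at most $2\eta K/(1-\gamma)$. Since $N=L$, Eq. 13 bounds the contribution by $2K\sqrt\ell/((1-\gamma)M)=o(1)$.

Up to $o(1)$, we may therefore compute $\mathbb E[\hat\chi\,\chi_s(x)]$ in the true process. There, $t$ is independent of the secrets and of the trajectory, and $v_t=\eta\rho^j\chi_s(x)$. Clipping does not increase the distance to $\chi_s(x)$. By Eqs. 5 and 12 and the bound $L\eta^2\ge1/(4M^2)$,

$$\mathbb E\big(\hat\chi-\chi_s(x)\big)^2\le\frac{16\,\mathcal E_T}{JNL\eta^2}\le\frac{64M^2\,\mathcal E_T}{JN}=O(1/M),$$

where $\mathcal E_T$ is averaged over the secrets.

Thus $\mathbb E[\hat\chi\,\chi_s(x)]=1-o(1)$, and the distinguisher has advantage $(1-2\theta)/2-o(1)$ for all large $n$. This contradicts Assumption 3. Neither $V$ nor $g$ depends on the secrets, so both may be given to the learner. ∎
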